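\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\D{\mathcal{E}}
\def\G{\mathcal{L}}
\def\p{\mathbf{p}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{The Cost of Leaf Labels for Swap Markov Chains on Coalescent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Markov chain on coalescent trees can be run with or without leaf labels, and erasing the labels shrinks the state space by a superexponential factor. We show that, for chains that swap subtrees, the labels cost exactly one leaf. For arbitrary rank-dependent swap rates, the spectral gap on labeled ranked trees with $n$ leaves equals the spectral gap on unlabeled ranked trees with $n+1$ leaves. This is an analogue for trees of Aldous' spectral gap identity for the interchange process. For the adjacent-swap chain of Simper and Palacios, we prove that erasing the labels strictly lowers the relaxation time for every $n\ge4$. The saving is asymptotic to $4n^2/\omega^2$ steps out of $2n^3/\omega^2$, where $\omega$ is the first positive zero of the Bessel function $J_1$.
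\end{abstract}

\section{Introduction}

Under Kingman's coalescent \cite{kingman}, the genealogy of $n$ individuals, with branch lengths discarded, is a uniformly random \textbf{labeled ranked tree}. This is a rooted binary tree with leaves $\ell_1,\dots,\ell_n$, together with a total order of the internal nodes in which each node comes after its parent. We write $\T_n^L$ for the set of these trees. Erasing the leaf labels gives an \textbf{unlabeled ranked tree shape}. The set of shapes is denoted by $\T_n$, and the law induced on it is the Tajima distribution \cite{ssv}. The space $\T_n$ is smaller than $\T_n^L$ by a factor of at least $n!/2^{n/2}$, which has motivated its use in Markov chain Monte Carlo \cite{palacios}.

Simper and Palacios \cite{sp} defined an adjacent-swap chain on both spaces and showed that both mixing times have order between $n^3$ and $n^4$. They noted that erasing the labels cannot decrease the spectral gap. They also conjectured that the unlabeled chain mixes faster, leaving open whether the gain is a constant factor or more.

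Between these two chains lie the chains in which only some of the leaves are labeled. We ask: \emph{how many leaves must keep their labels for the chain to relax as slowly as the fully labeled one?} The answer is one, whatever the swap rates. A shape with one marked leaf is the same object as a shape with one more leaf, so the answer is an exact identity between the labeled and unlabeled spectral gaps. We then use the identity to find how much the adjacent-swap chain gains when the labels are erased.

The remainder of this section gives the definitions, the two main theorems and the related work. Section \ref{sec:prelim} collects standard facts, and Section \ref{sec:chain} describes how the chains for different $n$ fit together. The identity is proved in Section \ref{sec:identity}. Section \ref{sec:consecutive} compares consecutive gaps of the adjacent-swap chain, and Section \ref{sec:asymp} determines their asymptotics. Section \ref{sec:discussion} contains two examples and some open questions.

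\subsection{Matching representation}

We use the constrained ordered matchings of \cite{sp}, with the ranks reversed. The internal nodes are numbered $1,\dots,n-1$ \emph{starting from the root}, so that the numbering does not depend on $n$. The \emph{labels} are the integers $2,\dots,n-1$ and the $n$ leaves. A leaf is regarded as larger than every integer.

Let $\p_k$ be the pair of children of node $k$. Then $\T_n^L$ is the set of partitions $(\p_1,\dots,\p_{n-1})$ of the labels into pairs such that
\begin{equation}\label{eq:constraint}
a\in\p_k\implies a>k .
\end{equation}
Let $I(a)$ be the index of the pair that contains $a$, that is, the parent of $a$. The shape of the tree is
\[
\eta=(I(2),\dots,I(n-1))\in\T_n .
\]
It determines the number $L_k$ of leaves in $\p_k$. By \eqref{eq:constraint}, $L_{n-1}=2$ and $L_{n-2}\ge1$.

\subsection{Markov chains and main results}

\begin{definition}
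Fix rates $c_{ij}\ge0$ for $1\le i<j$. Each $c_{ij}$ may be a constant or, more generally, a function of $(I(2),\dots,I(j))$. The \emph{swap chain} on $\T_n^L$ is the following continuous-time chain. For all $i<j\le n-1$, all $a\in\p_i$ with $a>j$, and all $b\in\p_j$, the labels $a$ and $b$ are exchanged at rate $c_{ij}$.
\end{definition}

On the tree, this move exchanges the subtrees rooted at $a$ and $b$. The condition $a>j$ says that the move preserves \eqref{eq:constraint}. The move does not alter $I(2),\dots,I(j)$, so the transition rates are symmetric and the uniform distribution is reversible. The shape $\eta$ is itself a Markov chain (Lemma \ref{lem:lump}), which we call the swap chain on $\T_n$. Let $\gamma_n^L$ and $\gamma_n$ be the spectral gaps of the two chains, with the same rates used for every $n$.

\begin{theorem}\label{thm:identity}
For every choice of rates and every $n\ge3$,
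\[
\gamma_n^L=\gamma_{n+1}.
\]
If $n\ge4$ and $0<\gamma_n^L<\gamma_n$, then the eigenvalue $\gamma_n^L$ has multiplicity $n-1$, and there is a function $g$ such that its eigenspace is spanned by $g(\eta,I(\ell_1)),\dots,g(\eta,I(\ell_n))$.
\end{theorem}

The \emph{adjacent-swap chain} is the case $c_{ij}=\one\{j=i+1\}$. If $\G$ is its generator, the discrete-time chain of \cite{sp} has transition matrix $\mathrm{Id}+\G/(4(n-2))$. The relaxation times of that chain, counted in steps, are therefore
\[
\tau_n^L=\frac{4(n-2)}{\gamma_n^L},\qquad \tau_n=\frac{4(n-2)}{\gamma_n}.
\]
Let $J_0$ and $J_1$ be the Bessel functions of the first kind, and let $\omega=3.8317\ldots$ be the first positive zero of $J_1$.

\begin{theorem}\label{thm:adjacent}
For the adjacent-swap chain and every $n\ge4$,
\[
\tau_n<\tau_n^L=\frac{n-2}{n-1}\,\tau_{n+1}.
\]
As $n\to\infty$,
\[
\tau_n\sim\frac{2n^3}{\omega^2}\qquad\text{and}\qquad \tau_n^L-\tau_n\sim\frac{4n^2}{\omega^2}.
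\]
Moreover, the function $g$ of Theorem \ref{thm:identity} can be scaled so that, for a uniform tree and any leaf $a$,
\[
\E\Big[\Big(g(\eta,I(a))-\frac{J_0(\omega I(a)/n)}{J_0(\omega)}\Big)^2\Big]\longrightarrow0 .
\]
\end{theorem}

Thus the relaxation-time version of the conjecture of \cite{sp} holds for every $n\ge4$, but the gain is only a factor $1+(2+o(1))/n$. The slowest observable of the labeled chain is, asymptotically, a function of the rank at which a single leaf joins the tree.

Theorem \ref{thm:identity} is proved by induction, removing the two leaves of the last pair one at a time. In Theorem \ref{thm:adjacent}, the difference $\tau_n^L-\tau_n$ is much smaller than the error in our estimate of either term. We obtain it by showing that $\gamma_n$ is approximately concave in $n$, which allows the first-order asymptotics to be differentiated.

\subsection{Related work}

\noindent\textbf{Markov chains on trees.} The bounds of \cite{sp} give $n(n+1)(n-3)/45\le\tau_n\le\tau_n^L=O(n^4)$. We know of no sharper published bounds for this chain. Chains on multifurcating ranked shapes are studied in \cite{zrp}, and lumpings of the subtree prune and regraft walk in \cite{asc}. For Aldous' chain on cladograms \cite{aldous}, Schweinsberg \cite{schweinsberg} showed that the relaxation time has order $n^2$. F\'eray and Teyssier \cite{ft} recently proved the same for the mixing time. They point to the passage from unlabeled to labeled trees as the obstacle to sharper results for that chain.

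\paragraph{Markov chains on permutations.} Aldous conjectured that the interchange process on a weighted graph has the same spectral gap as a single particle. This was proved for the path by Bacher \cite{bacher}, for weighted trees by Handjani and Jungreis \cite{hj}, and in general by Caputo, Liggett and Richthammer \cite{clr}. See \cite{cqs} for recent results of this kind. The theorem of \cite{clr} does not apply to swap chains, because the constraint \eqref{eq:constraint} makes the allowed moves depend on the configuration. We do borrow the inductive scheme of \cite{hj}, in which one conditions on the particle at a fixed position.

Trees in $\T_n^L$ are permutations with one-sided restrictions, up to the order within each pair. Hanlon \cite{hanlon} diagonalized the transposition walk on such permutations when all rates are equal, and Blumberg \cite{blumberg} studied its mixing time.

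In Section \ref{sec:asymp}, the ideas of moving a particle along a path and of replacing a local quantity by its mean come from the theory of hydrodynamic limits \cite{kl}. The last step adapts the proof of the monotone density theorem \cite{bgt}.

\section{Preliminaries}\label{sec:prelim}

Consider a finite reversible chain with rates $q(x,x')$ and generator $\G$. Throughout, $\P$ and $\E$ refer to the reversible distribution, and ``eigenvalue'' means eigenvalue of $-\G$. The Dirichlet form and the spectral gap are
\[
\D(f)=\frac12\,\E\sum_{x'}q(x,x')\big(f(x')-f(x)\big)^2,\qquad
\gamma=\min_{\Var f>0}\frac{\D(f)}{\Var f}.
\]
Equivalently, $\gamma$ is the smallest eigenvalue on functions of mean zero \cite[Lemma 13.7]{lp}. It is positive exactly when the chain is irreducible.

If a group acts on the states and preserves the rates, then $\G$ preserves the functions that are constant on orbits. The orbit is then a Markov chain, called a \emph{lumping}, and its eigenvalues are eigenvalues of the original chain \cite[Lemmas 2.5 and 12.9]{lp}.

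We also need some classical facts about Bessel functions \cite{watson}. For $\nu\ge0$, the solutions of $(y\varphi')'+\nu^2y\varphi=0$ on $(0,1]$ with $y\varphi'(y)\to0$ as $y\to0$ are the multiples of $J_0(\nu y)$. We have $\int_0^1J_0(\nu y)\,y\,dy=J_1(\nu)/\nu$, read as $1/2$ when $\nu=0$, and this is positive for $\nu<\omega$. The function $\psi(y)=J_0(\omega y)/J_0(\omega)$ satisfies
\begin{equation}\label{eq:bessel}
\int_0^1\psi\,2y\,dy=0,\qquad \int_0^1\psi^2\,2y\,dy=1,\qquad \int_0^1(\psi')^2\,2y\,dy=\omega^2 .
\end{equation}

\section{Swap chains on ranked trees}\label{sec:chain}

In this section and the next, the rates are arbitrary.

\begin{lemma}\label{lem:top}
Let $2\le m\le n-1$ and condition on $\p_m,\dots,\p_{n-1}$. Then $(\p_1,\dots,\p_{m-1})$ is a uniform element of a copy of $\T_m^L$, in which the label $m$ is one of the leaves. The swaps with $j<m$ form the swap chain on this copy.
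\end{lemma}

\begin{proof}
By \eqref{eq:constraint}, the first $m-1$ pairs contain $2,\dots,m-1$ and also $m$. Apart from $2,\dots,m-1$ they contain exactly $m$ labels, and these are determined by the conditioning. Each of them exceeds $m-1$. Hence neither \eqref{eq:constraint} nor the rate of a swap with $j<m$ distinguishes them from leaves.
\end{proof}

By Lemma \ref{lem:top} and the symmetry among leaves, each leaf $a$ satisfies $\P(I(a)=k\mid I(a)\le k)=2/(k+1)$. It follows that
\begin{equation}\label{eq:law}
\P(I(a)=k)=\frac{2k}{n(n-1)},\qquad \E L_k=\frac{2k}{n-1}.
\end{equation}

\begin{lemma}\label{lem:lump}
Let $a$ be a leaf. Both $\eta$ and $(\eta,I(a))$ are lumpings of the swap chain on $\T_n^L$, and the second is the swap chain on $\T_{n+1}$. In particular, $\gamma_n^L\le\gamma_{n+1}\le\gamma_n$ for $n\ge4$.
\end{lemma}

\begin{proof}
Permuting the leaves preserves the rates. The orbits of this action are indexed by $\eta$, and the orbits of the stabilizer of $a$ by $(\eta,I(a))$. So both are lumpings.

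In $\T_{n+1}^L$, a swap with $j=n$ exchanges two leaves and does not change the shape. By Lemma \ref{lem:top}, the other swaps form the swap chain on a copy of $\T_n^L$ in which $n$ is a leaf. If $\eta$ is the shape in this copy, the shape of the whole tree is $(\eta,I(n))$.
\end{proof}

We now introduce a chain that lies between those on $\T_{n-1}^L$ and $\T_n^L$. Let $n\ge4$ and $N=n-2$. Let $X_2=\T_n^L$, with its swap chain. Let
\[
X_1=\{x\in\T_n^L:\ \ell_n\in\p_{n-1}\},
\]
with the chain in which the swaps involving $\ell_n$ are suppressed and the rates $c_{i,n-1}$ are \emph{doubled}. We call all leaves of $X_2$, and all leaves of $X_1$ except $\ell_n$, \emph{mobile}. Thus a tree in $X_s$ has $s$ mobile leaves in $\p_{n-1}$ and $N$ elsewhere. A \emph{fiber} is a set of trees with a given $\p_{n-1}$. Each fiber is a copy of $\T_{n-1}^L$, and the shape follows the same chain on $X_1$ as on $X_2$.

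For a mobile leaf $a$, let $V_a$ be the space of functions on $X_s$ of the form $g_a=g(\eta,I(a))$. By the symmetry among mobile leaves, $V_a$ is invariant under the generator. We call $g$ a \emph{profile} if $\sum_ag_a=0$, the sum being over the mobile leaves. Since $\E[g_a\mid\eta]=\sum_bg_b/(N+s)$, there is an orthogonal decomposition into invariant subspaces
\begin{equation}\label{eq:split}
V_a=\{\text{functions of }\eta\}\oplus\{g_a:\ g\text{ a profile}\}.
\end{equation}
For a profile we put $\|g\|^2=\sum_a\E g_a^2$ and $\D(g)=\sum_a\D(g_a)$. Then $\D(g)/\|g\|^2$ is the Rayleigh quotient of each $g_a$.

A profile on $X_s$ can be written uniquely as
\[
g(\eta,n-1)=\frac{N}{N+s}\,d(\eta),\qquad g(\eta,k)=u(\eta,k)-\frac{s}{N+s}\,d(\eta)\quad(k\le n-2),
\]
where $d$ is arbitrary and $\sum_{k\le n-2}L_k\,u(\eta,k)=0$. The set of such pairs $(u,d)$ does not depend on $s$. On a fiber, let $u_a=u(\eta,I(a))$ for the $N$ leaves $a\notin\p_{n-1}$. Put $\|u\|^2=\sum_a\E u_a^2$ and $\D'(u)=\sum_a\D(u_a)$, both computed for the swap chain on the fiber. These quantities do not depend on the fiber.

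\begin{lemma}\label{lem:decomp}
Let $\theta_s=Ns/(N+s)$ and
\[
S(u,d)=2\,\E\sum_{i\le n-2}c_{i,n-1}\,L_i\,\big(d(\eta)-u(\eta,i)\big)^2 .
\]
For $s=1,2$ and every profile $g$ on $X_s$,
\[
\|g\|^2=\|u\|^2+\theta_s\,\E d^2,\qquad \D(g)=\D'(u)+S(u,d)+\theta_s\,\D(d).
\]
Also, $\D'(u)\ge\gamma_{n-1}^L\|u\|^2$.
\end{lemma}

\begin{proof}
Fix a fiber. Let $e_a=N/(N+s)$ for the mobile leaves in $\p_{n-1}$ and $e_a=-s/(N+s)$ for the others, and set $u_a=0$ for $a\in\p_{n-1}$. Then $g_a=u_a+d\,e_a$. The vector $e$ is constant on the fiber, has squared length $\theta_s$, and is orthogonal to $(u_a)$ at every tree of the fiber. Pythagoras' theorem gives the formula for $\|g\|^2$. Applied to increments, it shows that the swaps within fibers contribute $\D'(u)+\theta_s\D(d)$ to $\D(g)$.

A swap between $\p_i$ and $\p_{n-1}$ exchanges two leaves. It therefore exchanges two coordinates of $(g_a)$, and these differ by $d-u(\eta,i)$. There are $sL_i$ such swaps, each of rate $(2/s)c_{i,n-1}$. Together they contribute $S(u,d)$.

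Finally, the $N$ functions $u_a$ on a fiber sum to zero and have equal means by symmetry. So each has mean zero, which gives the last claim.
\end{proof}

\section{The spectral gap identity}\label{sec:identity}

We prove Theorem \ref{thm:identity} by induction on $n$. The chain on $\T_3^L$ is the walk on a triangle with rate $c_{12}$, and its eigenvalues are $0,3c_{12},3c_{12}$. Its two-state lumping $\T_4$ therefore also has gap $3c_{12}$.

Let $n\ge4$, assume that $\gamma_{n-1}^L=\gamma_n$, and put $\lambda=\gamma_{n+1}\le\gamma_n$. By Lemma \ref{lem:lump} it is enough to show $\gamma_n^L\ge\lambda$. We call the case $0<\lambda<\gamma_n$ the \emph{strict case}. Since $\D(d)\ge\gamma_n\Var d$, Lemma \ref{lem:decomp} shows that every profile on $X_s$ satisfies
\begin{equation}\label{eq:rankone}
\D(g)\ge\gamma_n\big(\|g\|^2-\theta_s(\E d)^2\big).
\end{equation}

\paragraph{Step 1: profiles on $X_1$.} Regard $Q_s=\D(g)-\lambda\|g\|^2$, for profiles on $X_s$, as a quadratic form in $(u,d)$. By Lemma \ref{lem:decomp},
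\[
Q_s=R+\theta_s\big(\D(d)-\lambda\E d^2\big),\qquad R=\D'(u)-\lambda\|u\|^2+S(u,d).
\]
The induction hypothesis gives $R\ge(\gamma_n-\lambda)\|u\|^2+S(u,d)\ge0$, and Lemma \ref{lem:lump} gives $Q_2\ge0$. Since $\theta_1<\theta_2$,
\[
Q_1=\frac{\theta_1}{\theta_2}\,Q_2+\Big(1-\frac{\theta_1}{\theta_2}\Big)R\ \ge\ 0 .
\]

In the strict case $Q_1$ is positive definite. Indeed, if $Q_1(u,d)=0$, then $u=0$ and $Q_2(0,d)=S(0,d)=0$. Both $Q_2$ and $S$ are positive semidefinite, so $(0,d)$ lies in the kernel of both. Pairing it with $(0,1)$ in the bilinear form of $Q_2$ gives $\theta_2\lambda\,\E d=0$. Now \eqref{eq:rankone} and $Q_2(0,d)=0$ force $d=0$.

\paragraph{Step 2: the gap of $X_1$.} Let $V$ be the sum of the spaces $V_a$ on $X_1$. By \eqref{eq:split} and Step 1, the functions of mean zero in $V$ are spanned by eigenfunctions with eigenvalues at least $\lambda$.

The fibers of $X_1$ are the sets $\{I(a)=n-1\}$ with $a$ mobile, and their indicators belong to $V$. So a function $f\perp V$ has mean zero on every fiber. Keeping only the swaps within fibers gives $\D(f)\ge\gamma_{n-1}^L\E f^2=\gamma_n\E f^2$. Both $V$ and $V^\perp$ are invariant, so the gap $\mu$ of $X_1$ satisfies $\mu\ge\lambda$. In the strict case $\mu>\lambda$.

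\paragraph{Step 3: the gap of $X_2$.} Now let $V$ be the sum of the spaces $V_a$ on $\T_n^L$. By Lemma \ref{lem:lump}, the eigenvalues on its functions of mean zero are at least $\lambda$.

Let $f\perp V$. Then $f$ has mean zero on each of the $n$ sets $Y_a=\{I(a)=n-1\}$. View $Y_a$ as a copy of $X_1$, with its uniform distribution and its Dirichlet form $\D_{Y_a}$. Every tree lies in two of these sets, and so does every swap within a fiber. A swap that changes $\p_{n-1}$ lies in exactly one of them, where its rate is doubled. Therefore
\[
\D(f)=\frac1n\sum_a\D_{Y_a}(f)\ \ge\ \frac{\mu}{n}\sum_a\E[f^2\mid Y_a]=\mu\,\E f^2 .
\]
This proves $\gamma_n^L=\lambda$.

\paragraph{Step 4: the eigenspace.} In the strict case $\mu>\lambda$, so the eigenspace of $\lambda$ lies in $V$. By \eqref{eq:split} it is spanned by the functions $g_a$, where $g$ ranges over the kernel of $Q_2$. By \eqref{eq:rankone}, the linear functional $g\mapsto\E d$ is injective on this kernel. Hence $g$ is unique up to a scalar. The $n$ functions $g_a$ sum to zero, have equal nonzero norms, and have equal mutual inner products. Their Gram matrix therefore has rank $n-1$. This completes the proof of Theorem \ref{thm:identity}. \qed

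\section{Consecutive gaps of the adjacent-swap chain}\label{sec:consecutive}

In this section and the next, $c_{ij}=\one\{j=i+1\}$. Write
\[
\lambda_n=\gamma_n^L=\gamma_{n+1},\qquad \delta_n=\lambda_{n-1}-\lambda_n=\gamma_n-\gamma_n^L .
\]
The chain is irreducible \cite[Lemma 2]{sp}, so $\lambda_n>0$.

Suppose that $n=3$ or $\delta_n>0$. Then there is a profile $g$ on $\T_n^L$ whose components $g_a$ are eigenfunctions with eigenvalue $\lambda_n$. Let $h(\eta)=g(\eta,n-1)$ be its value at the last pair. By Step 4, or directly if $n=3$, there is a unique such $g$ with $\|g\|=1$ and $\E h>0$. For this $g$, put
\[
H_n=\E h^2,\qquad \beta_n=\lambda_nH_n-\D(h),\qquad \alpha_n=\frac{2n}{n-2}.
\]
The next lemma shows that $\beta_n$ bounds $\delta_n$ from above and $\delta_{n+1}$ from below.

\begin{lemma}\label{lem:consecutive}
For every $n\ge4$ we have $\delta_n>0$, and
\begin{align}
\delta_n&\le\alpha_n\lambda_{n-1}(\E h)^2,\label{eq:a}\\
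(1-\alpha_nH_n)\,\delta_n&\le\alpha_n\beta_n,\label{eq:b}\\
\delta_{n+1}&\ge\frac{2(n-1)}{n+1}\cdot\frac{\beta_n}{1+2H_n}.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
For $n=3$ the function $h$ is a nonzero constant, so $\beta_3>0$. The lemma follows by induction from two implications.

\emph{If $n\ge3$ and $\beta_n>0$, then \eqref{eq:c} holds, and so $\delta_{n+1}>0$.} We build a test profile $\tilde g$ on $\T_{n+1}^L$. A fiber of $\T_{n+1}^L$ is a copy of $\T_n^L$ whose leaves are the label $n$ and $n-1$ true leaves. Let $\eta$ be the shape in this copy, and define $\tilde g$ by the pair
\[
u_a=g_a+z,\qquad d=h+z,\qquad\text{where } z=\frac{g(\eta,I(n))}{n-1}.
\]
The $u_a$ sum to zero over the $n-1$ true leaves, as required. If $a\in\p_{n-1}$ then $u_a=d$, so $S(u,d)=0$.

The functions $z$ and $u_a$ are eigenfunctions on the fiber with eigenvalue $\lambda_n$. Hence $\D'(u)=\lambda_n\|u\|^2$ and
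\[
\D(d)-\lambda_n\E d^2=\D(h)-\lambda_n\E h^2=-\beta_n .
\]
With $\theta=2(n-1)/(n+1)$, Lemma \ref{lem:decomp} gives $\D(\tilde g)=\lambda_n\|\tilde g\|^2-\theta\beta_n$.

Next, $\|u\|^2\le1-(n-1)\E z^2$, and $\E d^2=H_n+\E z^2$ because $\E[z\mid\eta]=0$. Since $\theta\le2\le n-1$, we get $\|\tilde g\|^2\le1+2H_n$. Now \eqref{eq:c} follows from $\lambda_{n+1}\le\D(\tilde g)/\|\tilde g\|^2$.

\emph{If $n\ge4$ and $\delta_n>0$, then \eqref{eq:a} and \eqref{eq:b} hold, and $\beta_n>0$.} Let $(u,d)$ now be the pair that represents $g$ itself. Then $d=nh/(n-2)$, and $\theta_2\,n^2/(n-2)^2=\alpha_n$. So \eqref{eq:rankone} is exactly \eqref{eq:a}. Lemma \ref{lem:decomp} gives $\|u\|^2=1-\alpha_nH_n$ and
\[
0=\D(g)-\lambda_n\|g\|^2\ge\delta_n\|u\|^2+S(u,d)-\alpha_n\beta_n .
\]
This proves \eqref{eq:b}, and it proves $\beta_n>0$ if $u\ne0$. If $u=0$, then $d\neq0$ and $S(0,d)=2\E[L_{n-2}d^2]>0$, so again $\beta_n>0$.
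\end{proof}

Theorem \ref{thm:identity} and Lemma \ref{lem:consecutive} prove the first statement of Theorem \ref{thm:adjacent}.

\section{Asymptotics}\label{sec:asymp}

For $2\le k\le n-1$, let $B_k=\one\{k\in\p_{k-1}\}$. The label $k$ is the only label that can be in $\p_{k-1}$ but not in $\p_k$. So a leaf in $\p_k$ moves to $\p_{k-1}$ at rate $2-B_k$, while it moves to $\p_{k+1}$ at rate $2$ if $k\le n-2$. By Lemma \ref{lem:top},
\begin{equation}\label{eq:block}
\E[B_k\mid\p_k,\dots,\p_{n-1}]=2/k .
\end{equation}
The main task is to replace $B_k$ by $2/k$ in the eigenvalue equation, which will then become Bessel's equation.

\subsection{Moving one leaf}

For a label $b$, let $\nabla_bf(x)=\big(\sum_{x'}(f(x')-f(x))^2\big)^{1/2}$, where the sum is over the allowed swaps that increase $I(b)$ by one. Let $\Gamma f=\sum_b(\nabla_bf)^2$, summed over all labels. Each swap increases the index of exactly one label, so $\E\,\Gamma f=2\D(f)$.

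The \emph{descent} of a leaf $b$ from a tree $x_0$ is the random sequence $x_0,x_1,\dots$ in which each step swaps $b$ with a uniformly chosen member of the next pair. These swaps are always allowed.

\begin{lemma}\label{lem:descent}
Let $x_0$ be uniform and $k+t\le n-1$. For every function $f$,
\[
\E\big[\one\{b\in\p_k\text{ in }x_0\}\,f(x_t)\big]=\E[\rho_{k,t}\,f],\qquad
\rho_{k,t}=\one\{I(b)=k+t\}\prod_{j=k+1}^{k+t}\Big(1-\frac{B_j}2\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. A tree with $b\in\p_j$ can be reached in one step from exactly $2-B_j$ trees, with probability $1/2$ from each. These trees differ from it only in $\p_{j-1}$ and $\p_j$, so they have the same $B_i$ for all $i<j$.
\end{proof}

\begin{lemma}\label{lem:path}
(a) For every profile $g$ on $\T_n^L$, with $h=g(\eta,n-1)$, and every $k$,
\[
\E\big[L_k\,(g(\eta,k)-h)^2\big]\le4(n-k)\,\D(g).
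\]
(b) Let $2\le k\le n-1$, and let $\rho\ge0$ depend only on $\p_k,\dots,\p_{n-1}$. For every function $f$,
\[
\big|\E[(B_k-2/k)\,\rho f]\big|\le\sqrt n\;\E\big[\rho\,B_k\sqrt{\Gamma f}\big]+2\,\E[\rho\,\nabla_kf].
\]
\end{lemma}

\begin{proof}
For a leaf $a$, let $A_a=\one\{I(a)=n-1\}$. Let $b\neq a$ be another leaf, and let $F$ be a function that changes sign when $a$ and $b$ are exchanged. Then $F=0$ whenever $\p_{n-1}=\{a,b\}$.

Start from a tree with $A_a=1$ and $I(b)=k\le n-2$, and let $b$ descend to $\p_{n-2}$. This does not move $a$, and one further swap produces $\p_{n-1}=\{a,b\}$. Hence $|F(x_0)|\le\sum_{t=0}^{n-2-k}\nabla_bF(x_t)$. Apply Lemma \ref{lem:descent} with $\rho_{k,t}\le\one\{I(b)=k+t\}$, after the Cauchy--Schwarz inequality when $r=2$. For $r=1,2$ we obtain
\begin{equation}\label{eq:path}
\E\big[A_a\one\{I(b)=k\}\,|F|^r\big]\le(n-k)^{r-1}\,\E\big[A_a(\nabla_bF)^r\big].
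\end{equation}
This also holds for $k=n-1$, when the left side is zero.

(a) We may assume $k\le n-2$. Take $F=g_a-g_b$ and $r=2$, and sum over ordered pairs of distinct leaves. The left sides add up to $2\E[L_k(g(\eta,k)-h)^2]$. Since $\sum_aA_a=2$,
\[
\sum_{a\ne b}A_a\big(\nabla_b(g_a-g_b)\big)^2\le2\sum_{a\ne b}(\nabla_bg_a)^2+4\sum_b(\nabla_bg_b)^2\le4\sum_a\Gamma g_a .
\]
The last expression has mean $8\D(g)$.

(b) Fix a leaf $a$, and let $f^{ab}$ be $f$ composed with the exchange of the leaves $a$ and $b$, with $f^{aa}=f$. Then $\sum_b\E[A_af^{ab}]=\sum_b\E[A_bf]=2\E f$. Therefore
\[
\E[(A_a-2/n)f]=\frac1n\sum_{b\ne a}\E\big[A_a(f-f^{ab})\big].
\]
Apply \eqref{eq:path} with $r=1$ to $F=f-f^{ab}$, and sum over the values of $I(b)$. Since $\nabla_b(f^{ab})=(\nabla_af)^{ab}$,
\[
\big|\E[(A_a-2/n)f]\big|\le\sum_{b\ne a}\big(\E[A_a\nabla_bf]+\E[A_b\nabla_af]\big)
\le\sqrt n\,\E\big[A_a\sqrt{\Gamma f}\big]+2\,\E\nabla_af .
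\]
Now condition on $\p_k,\dots,\p_{n-1}$ and use this inequality in the copy of $\T_k^L$ given by Lemma \ref{lem:top}, with the label $k$ as the leaf $a$. There $A_a=B_k$, and the gradients in the copy are at most those in $\T_n^L$. Multiplying by $\rho$ and averaging gives (b).
\end{proof}

\begin{lemma}\label{lem:replace}
Fix $\varepsilon>0$. Let $a$ be a leaf and $I=I(a)$. Let $|v|\le1$, with $v(k)=0$ outside $[\varepsilon n,(1-\varepsilon)n]$. There is a constant $C_\varepsilon$ such that, for all large $n$ and all $f$,
\[
\big|\E[v(I)(B_I-2/I)f]\big|\le C_\varepsilon\,n^{-1/6}\,\D(f)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n^{1/3}\rfloor$. All sums over $k$ are restricted to $[\varepsilon n,(1-\varepsilon)n]$. With $\rho_{k,t}$ defined by the descent of $a$, put
\[
T_t=\sum_kv(k)\,\E[(B_k-2/k)\,\rho_{k,t}\,f],\qquad 0\le t\le m .
\]
We must bound $T_0$.

A descent that starts in $\p_k$ does not change $B_k$. By Lemma \ref{lem:descent}, the Cauchy--Schwarz inequality and \eqref{eq:block},
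\begin{equation}\label{eq:step}
|T_{t+1}-T_t|\le\sum_k\E\big[\one\{I=k+t\}\,|B_k-2/k|\,\nabla_af\big]\le\Big(\frac{2}{\varepsilon n}\,\E\,\Gamma f\Big)^{1/2}.
\end{equation}

The function $\rho_{k,t}$ depends only on $\p_k,\dots,\p_{n-1}$. So Lemma \ref{lem:path}(b) gives
\[
\sum_{t=1}^m|T_t|\le\sqrt n\,\E\big[Z\sqrt{\Gamma f}\big]+2\,\E\sum_{t=1}^m\sum_k\rho_{k,t}\nabla_kf,
\qquad Z=\sum_{t=1}^m\sum_k\rho_{k,t}B_k .
\]
For a given tree, only the terms with $k=I-t$ can be nonzero. These involve at most $m$ distinct labels $k$, so $\sum_{t,k}\rho_{k,t}\nabla_kf\le\sqrt{m\,\Gamma f}$.

List the nonzero terms of $Z$ by decreasing $k$. Each has $B_k=1$, and so puts a factor $1/2$ into every later term. Hence $Z\le2$. Also $\E Z\le2m/(\varepsilon n)$ by \eqref{eq:block}, so $\E Z^2\le4m/(\varepsilon n)$. It follows that
\[
\sum_{t=1}^m|T_t|\le\big(2\varepsilon^{-1/2}+2\big)\big(m\,\E\,\Gamma f\big)^{1/2}.
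\]
Together with \eqref{eq:step}, this bounds $|T_0|$ by a constant times $(mn^{-1/2}+m^{-1/2})\,\D(f)^{1/2}$, as required.
\end{proof}

\subsection{Upper and lower bounds on the gap}

Fix a leaf $a$ and write $I=I(a)$. By \eqref{eq:law}, $I/n$ converges in law to the density $2y$ on $[0,1]$. By reversibility, a function of $I$ has
\[
\D(\phi(I))=2\,\E\big[(\phi(I+1)-\phi(I))^2\,\one\{I\le n-2\}\big].
\]
Taking $\phi(k)=\psi(k/n)$ and using \eqref{eq:bessel} gives
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}n^2\lambda_n\le2\omega^2 .
\end{equation}

From now on, $g$ and $h$ are the normalized functions of Section \ref{sec:consecutive}, so that $\D(g)=\lambda_n$. Since $g$ is a profile, $\sum_kL_k(g(\eta,k)-h)^2=\sum_bg_b^2+nh^2$. Summing Lemma \ref{lem:path}(a) over $k$ gives $1+nH_n\le2n^2\lambda_n$. Hence
\begin{equation}\label{eq:H}
H_n=O(1/n).
\end{equation}
Let $f_n=\sqrt n\,g_a$. This is an eigenfunction with $\E f_n=0$, $\E f_n^2=1$ and $\D(f_n)=\lambda_n$.

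\begin{lemma}\label{lem:limit}
Suppose that $n^2\lambda_n\to2\nu^2$ along a subsequence, where $0\le\nu\le\omega$. Then there are a further subsequence and a function $\varphi(y)=\kappa J_0(\nu y)$ such that
\begin{equation}\label{eq:weak}
\E[f_n\,w(I/n)]\to\int_0^1\varphi\,w\,2y\,dy\qquad\text{for all }w\in C[0,1],
\end{equation}
and $\sqrt n\,\E h\to\varphi(1)$. If $\nu<\omega$, then $\kappa=0$.
\end{lemma}

\begin{proof}
We have $|\E[f_nw(I/n)]|^2\le\E\,w(I/n)^2$. By a diagonal argument and the Riesz representation theorem, \eqref{eq:weak} holds along a further subsequence for some $\varphi\in L^2(2y\,dy)$. The function $\Phi(y)=\int_0^yr\varphi(r)\,dr$ is continuous, and $\Phi(0)=0$. Also $\Phi(1)=0$, because $\E f_n=0$.

\emph{The equation for $\varphi$.} Let $w$ be smooth, with $w'$ compactly supported in $(0,1)$. Put $v(k)=n\big(w(k/n)-w((k-1)/n)\big)$. The jump rates of $I$ and Taylor's formula give, with $y=I/n$ and uniformly over trees,
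\[
n^2\,\G\big(w(I/n)\big)=2w''(y)+\frac{2w'(y)}{y}+n\,v(I)\Big(B_I-\frac2I\Big)+O(1/n).
\]
Multiply by $f_n$ and take expectations. The left side becomes $-n^2\lambda_n\E[f_nw(I/n)]$. By Lemma \ref{lem:replace} and \eqref{eq:upper}, the term containing $B_I$ contributes $O(n^{-1/6})$. In the limit,
\[
\int_0^1\varphi\,(yw')'\,dy=-\nu^2\int_0^1y\varphi\,w\,dy=\nu^2\int_0^1\Phi\,w'\,dy .
\]
Here $w'$ is an arbitrary test function on $(0,1)$, so $y\varphi'=-\nu^2\Phi$ in the sense of distributions. Thus $\varphi$ has a smooth version on $(0,1]$, which solves $(y\varphi')'+\nu^2y\varphi=0$ and has $y\varphi'\to0$ at $0$. By Section \ref{sec:prelim}, $\varphi=\kappa J_0(\nu y)$, and $\Phi(1)=0$ forces $\kappa=0$ when $\nu<\omega$.

\emph{The boundary value.} Let $k\ge(1-\varepsilon)n$. By \eqref{eq:law}, $\E(2-L_k)^2\le2\,\E(2-L_k)\le4\varepsilon$. Using Lemma \ref{lem:path}(a), \eqref{eq:upper} and \eqref{eq:H},
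\begin{align*}
\big|\E[L_k\,g(\eta,k)]-2\E h\big|
&\le\E\big[L_k\,|g(\eta,k)-h|\big]+\E\big[(2-L_k)|h|\big]\\
&\le\sqrt{8\varepsilon n\lambda_n}+\sqrt{4\varepsilon H_n}\ \le\ C\sqrt{\varepsilon/n},
\end{align*}
where $C$ is an absolute constant. By the symmetry among leaves,
\[
\E[f_n\,w(I/n)]=\frac1n\sum_kw(k/n)\,\sqrt n\,\E[L_k\,g(\eta,k)].
\]
Choose a continuous $w\ge0$ with integral $1$, supported in $[1-\varepsilon,1]$. Every limit point of the bounded sequence $2\sqrt n\,\E h$ is then within $C\sqrt\varepsilon$ of $\int_0^1\varphi\,w\,2y\,dy$. Letting $\varepsilon\to0$ gives $\sqrt n\,\E h\to\varphi(1)$.
\end{proof}

The lemma alone does not rule out $\nu<\omega$, since the weak limit could be zero. In that case, however, \eqref{eq:a} shows that the gap barely decreases from $n-1$ to $n$, and this is enough.

Fix $0<\Lambda<2\omega^2$. There is an $n_0$ such that, for each $n>n_0$,
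\[
n^2\lambda_n\ge\Lambda\qquad\text{or}\qquad\alpha_n(\E h)^2\le1/n .
\]
Otherwise some subsequence would have $n^2\lambda_n\to2\nu^2<2\omega^2$ and $n(\E h)^2\ge1/4$, contrary to Lemma \ref{lem:limit}. In the second case, \eqref{eq:a} gives $n\lambda_n\ge(n-1)\lambda_{n-1}$. So $n\lambda_n\ge\min\{\Lambda/n,\,(n-1)\lambda_{n-1}\}$ for all $n>n_0$, and by induction
\[
n\lambda_n\ge\min\{\Lambda/n,\ n_0\lambda_{n_0}\}.
\]
Since $\lambda_{n_0}>0$, we have $n^2\lambda_n\ge\Lambda$ for all large $n$. With \eqref{eq:upper}, this proves
\begin{equation}\label{eq:gap}
\lambda_n\sim\frac{2\omega^2}{n^2},\qquad\text{and so}\qquad\tau_n=\frac{4(n-2)}{\lambda_{n-1}}\sim\frac{2n^3}{\omega^2}.
\end{equation}

\subsection{The difference of the relaxation times}

By \eqref{eq:b}, \eqref{eq:c} and \eqref{eq:H}, there is a constant $C$ such that $\delta_{n+1}\ge(1-C/n)\,\delta_n$ for all large $n$. Fix $0<\varepsilon<1/C$. Iterating, we get for all large $k$
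\[
\delta_l\ge(1-C\varepsilon)\,\delta_k\qquad\text{whenever }k\le l\le(1+\varepsilon)k .
\]
Let $n_+=\lfloor(1+\varepsilon)n\rfloor$ and $n_-=\lceil n/(1+\varepsilon)\rceil$. Summing the increments over $(n_-,n]$ and over $(n,n_+]$ gives
\[
(1-C\varepsilon)\,\frac{\lambda_{n_-}-\lambda_n}{n-n_-}\ \le\ \delta_n\ \le\ \frac1{1-C\varepsilon}\cdot\frac{\lambda_n-\lambda_{n_+}}{n_+-n}.
\]
Multiply by $n^3$, let $n\to\infty$ using \eqref{eq:gap}, and then let $\varepsilon\to0$. Both bounds tend to $4\omega^2$. Hence $\delta_n\sim4\omega^2/n^3$, and
\[
\tau_n^L-\tau_n=\frac{4(n-2)\,\delta_n}{\lambda_n\lambda_{n-1}}\sim\frac{4n^2}{\omega^2}.
\]

It remains to identify the eigenfunction. Since $\delta_n/\lambda_{n-1}\sim2/n$, inequality \eqref{eq:a} gives $\liminf\sqrt n\,\E h\ge1$. By Lemma \ref{lem:limit}, every subsequence has a further subsequence along which \eqref{eq:weak} holds with $\varphi=\varphi(1)\psi$ and $\varphi(1)\ge1$. Along it, by \eqref{eq:bessel},
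\[
\E\big[(f_n-\psi(I/n))^2\big]\to2-2\varphi(1)\le0 .
\]
So this expectation tends to zero along the whole sequence, and Theorem \ref{thm:adjacent} is proved. \qed

\section{Discussion}\label{sec:discussion}

For some rates the labels cost nothing. The random-swap chain proposed in \cite{sp} has $c_{ij}=1$ for all $i<j$. In that case $S(u,d)\ge2N\,\E d^2=n\theta_2\,\E d^2$. If $\gamma_{n-1}^L=3$, Lemma \ref{lem:decomp} gives $\D(g)\ge3\|g\|^2$ for every profile on $\T_n^L$. Starting from $\gamma_3^L=3$, Theorem \ref{thm:identity} and \eqref{eq:split} then give $\gamma_n^L=\gamma_n=3$ for all $n\ge4$. Both relaxation times are $\frac23(n-1)(n-2)$ steps. This equal-rate case also falls within the scope of Hanlon's diagonalization \cite{hanlon}.

Symmetry among the leaves does not by itself make one marked leaf sufficient. Consider the walk with unit rates on the ranked nearest neighbour interchange graph \cite{gwm} on $\T_4^L$. Let $\sigma$ be a nonzero function with sum zero on the three ways to split the leaves into two pairs, evaluated at the split defined by $\p_3$. The products of $\sigma$ with a function of the shape (caterpillar or balanced) form an invariant space. On it the negative generator has matrix
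\[
\begin{pmatrix}4&-1\\-2&2\end{pmatrix},
\]
so the gap is at most $3-\sqrt3\approx1.27$. The five-state chain with one marked leaf has eigenvalues $0$, $3$, $4$ and $(7\pm\sqrt{17})/2$, so its gap is about $1.44$. It would be interesting to know how many marked leaves this walk needs for general $n$.

Our results also describe the bottom of the spectrum of the adjacent-swap chain. By Lemma \ref{lem:lump}, each of $\lambda_3>\lambda_4>\dots>\lambda_{n-1}$ is an eigenvalue on $\T_n$ and on $\T_n^L$. By \eqref{eq:gap}, the nonzero eigenvalues, multiplied by $n^2$, therefore have the whole half-line $[2\omega^2,\infty)$ as their set of limit points.

Finally, we have compared relaxation times only. Our results do not decide whether the total variation mixing time on $\T_n$ is strictly smaller than on $\T_n^L$, which is the conjecture as stated in \cite{sp}. They also concern the coalescent prior. Sequence data break the symmetry among leaves on which our proofs rely, and the cost of the labels under a posterior distribution remains open.

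\end{document}
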